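# Asymptotically Tight Capacity Bounds for Slotted Diffusion-Based Molecular Timing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slotted diffusion-based molecular timing (DBMT) channel of Farsad, Murin, Eckford and Goldsmith, in which particles have a finite lifetime and Lévy delays of scale $c$. For one particle per slot, we strictly improve both known capacity bounds at every lifetime, and we find the second-order term of the capacity for short and for long lifetimes. With the lifetime optimized, the single-particle capacity lies between $0.134/c$ and $0.136/c$ nats per second, where the earlier bounds give about $0.109/c$ and $0.146/c$. For $M$ particles released simultaneously, we determine the lifetime-optimized capacity up to an additive error that vanishes as $M\to\infty$. It grows as $(\ln M)^2/(2c)$.

## I. Introduction

In molecular communication, a message can be carried by the instant at which particles enter a fluid. The receiver observes this instant after a random delay, which under free diffusion in one dimension has the Lévy distribution.

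Farsad, Murin, Eckford and Goldsmith [1] made this channel memoryless by giving the particles a finite lifetime and ending each slot with a guard interval of the same length. Their main result [1, Thm. 3] bounds the single-particle capacity from below by the entropy power inequality (EPI), and from above by the length of the output interval. The two expressions agree for long symbol intervals. However, the capacity is a maximum over the symbol interval, and a substantial gap remains after this maximization.

The journal version [2] keeps these bounds and, following [3], also treats $M$ particles released together. Its upper bound is linear in $M$, while its lower bounds, based on the first and on the average arrival time, are polylogarithmic. Murin et al. [4] showed that the last arrival is a nearly optimal statistic for one-shot detection when the delay is confined to a short interval. They suggested that their results could lead to better capacity bounds. We know of no later improvement of the bounds in [1], [2].

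Within the same slotted model, we prove the following.

- **Any number of particles.** We give bounds whose ratio tends to one whenever the lifetime tends to zero, the lifetime tends to infinity, or $M\to\infty$. For one particle, a second pair of bounds lies strictly inside that of [1] at every lifetime (Theorem 2).
- **One particle.** We reduce the gap in the lifetime-optimized capacity from about 34% to 1.5% (Theorem 3). We find the second-order term for short and for long lifetimes, which both earlier bounds miss (Theorem 4). We also show that the optimal input has atoms at the two ends of the symbol interval and no other singular part (Theorem 1).
- **Many particles released together.** We determine the lifetime-optimized capacity within $O(M^{-1/2+\epsilon})$, which closes the gap left in [2]. The last arrival alone attains it to this accuracy (Theorem 5).

Our converses use the duality method [5], adapted to the fact that delays are nonnegative. The gain from many particles comes from the jump of the delay density at the lifetime. That such a jump yields $\ln M$ nats rather than $\frac12\ln M$ is known in statistics for a fixed nonregular family [6]. Here the best lifetime shrinks with $M$, so we prove nonasymptotic estimates.

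Section II states the model. Section III gives a capacity expression and describes the optimal input. Section IV contains the bounds, Section V evaluates them, and Section VI concludes.

***Notation:*** Information is in nats, and $h(\cdot)$ is differential entropy. The Lambert function $W$ satisfies $W(x)e^{W(x)}=x$ for $x\ge0$. We write $x^+=\max(x,0)$, and $a\sim b$ if $a/b\to1$.

## II. System Model and Problem Formulation

### A. The DBMT Channel

Let $A$ be the symbol interval and $\tau$ the lifetime ($\tau_x$ and $\tau_n$ in [1]). We use the assumptions of [1], [2].

**A1)** The terminals are synchronized and times are measured exactly. The receiver absorbs each particle that reaches it.

**A2)** Each slot has length $A+\tau$. In each slot, $M\ge1$ identical particles are released together at a time $X\in[0,A]$.

**A3)** The delays are i.i.d. Lévy variables of scale $c$, independent of $X$. A particle whose delay exceeds $\tau$ is lost.

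The capacity at scale $c$ and lifetime $\tau$ is $1/c$ times the capacity at scale $1$ and lifetime $\tau/c$. **We therefore set $c=1$.** For $t>0$, the delay has density, distribution function and score

$$
f(t)=\frac{e^{-1/(2t)}}{\sqrt{2\pi t^3}},\qquad F(t)=\operatorname{erfc}\frac1{\sqrt{2t}},\qquad \sigma(t)=\frac{f'(t)}{f(t)}=\frac1{2t^2}-\frac3{2t}.
$$

Extended by zero, $f$ and $\sqrt f$ are smooth on the real line. The density increases up to $t=1/3$, decreases afterwards, and is log-concave on $(0,2/3]$. Differentiation verifies that

$$
\int_0^\tau \frac{f(t)}t\,dt=2\tau f(\tau)+F(\tau). \tag{1}
$$

Let $N$ be a delay conditioned to be at most $\tau$, and let $h_\tau=h(N)$.

### B. Capacity Formulation

Let $\mathbf Y$ be the list of arrival times in a slot. By the coding theorems in [1], [2], the capacity per unit time is

$$
\mathsf C_M(\tau)=\sup_{A>0}\ \sup_{X\in[0,A]}\frac{I(X;\mathbf Y)}{A+\tau}.
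$$

We allow all input distributions. Restricting to densities, as in [1], gives the same supremum, because mutual information is weakly lower semicontinuous. We write $\mathsf C_M^*=\sup_\tau\mathsf C_M(\tau)$.

In this notation, [1, Thm. 3] states that

$$
F(\tau)\max_{A\ge0}\frac{\frac12\ln(A^2+e^{2h_\tau})-h_\tau}{A+\tau}\le \mathsf C_1(\tau)\le F(\tau)\max_{A\ge0}\frac{\ln(A+\tau)-h_\tau}{A+\tau}. \tag{2}
$$

## III. The Capacity of the DBMT Channel

Let $J$ be the number of particles that arrive, and let $p=\Pr\{J\ge1\}=1-(1-F(\tau))^M$. When $J\ge1$, denote their delays by $N_1<\dots<N_J$, and define

$$
Z=\tau-N_J,\qquad S=(J,\,N_J-N_1,\dots,N_J-N_{J-1}),\qquad H=h(Z|S).
$$

Entropies and expectations of these variables are conditioned on $J\ge1$ unless stated otherwise. Lemma 2 below shows that $H$ is finite. For $M=1$ we have $p=F(\tau)$ and $H=h_\tau$.

**Lemma 1.** *For all $M$ and $\tau$,*

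$$
\mathsf C_M(\tau)=p\sup_{A>0}\frac{K(A)}{A+\tau},\qquad K(A)=\sup_{X\in[0,A]}h(X+N_J|S)-H.
$$

*Proof:* The output is empty when $J=0$, and is otherwise equivalent to $(S,X+N_J)$. The delays are independent of $X$, so $I(X;\mathbf Y)=p\,I(X;X+N_J|S)$. Finally, $h(N_J|S)=H$. ∎

The maximizing input was left open in [1], [2]. For Gaussian noise under a peak constraint it is discrete [7]. Here the jump of the noise density rules out interior atoms.

**Theorem 1.** *Let $M=1$ and $A,\tau>0$. A unique input distribution attains $K(A)$. It has atoms at $0$ and at $A$, and is absolutely continuous on $(0,A)$. The absolutely continuous part is nonzero if $A>2e^{h_\tau}$.*

*Proof:* We reverse time, so that the input is $A-X$, with law $\mu$, and the noise is $Z$. Its density is $k(z)=f(\tau-z)/F(\tau)$ for $z\ge0$. Put $k_0=k(0)>0$. Let $k'$ be the derivative on $[0,\infty)$, extended by zero. Since $\sigma\sqrt f$ is bounded, $|k'|\le C\sqrt k$ for some constant $C$. The output density is

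$$
q(y)=(\mu*k)(y)=k_0\,\mu[0,y]+\int_0^y(\mu*k')(t)\,dt. \tag{3}
$$

*Existence and uniqueness.* Weak convergence of inputs gives bounded, almost everywhere convergence of $q$ on $[0,A+\tau]$. Hence $h(q)$ attains its maximum. The maximizing $q$ is unique by strict concavity. It determines $\mu$, because the Fourier transform of $k$ is entire and so has isolated zeros.

*Optimality condition.* Differentiating $h(q)$ in the direction of a point mass gives the usual condition

$$
V(x):=-\int k(y-x)\ln q(y)\,dy\le h(q),\qquad 0\le x\le A.
$$

Equality holds $\mu$-almost everywhere, since $\int V\,d\mu=h(q)$. As $q$ is bounded above, finiteness of $V$ makes $\ln q$ integrable on compact subsets of $[0,A+\tau)$. By Fubini's theorem, $V$ and $R(x):=\int k'(y-x)\ln q(y)\,dy$ are locally absolutely continuous on $[0,A)$, and

$$
V'=k_0\ln q+R\quad\text{almost everywhere.}
$$

*The interior.* A support point $x\in(0,A)$ maximizes $V$. Its one-sided derivatives therefore satisfy

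$$
k_0\ln q(x-)+R(x)\ge0\ge k_0\ln q(x)+R(x).
$$

By (3), $q(x)-q(x-)=k_0\mu\{x\}\ge0$. Thus $\mu\{x\}=0$ and

$$
q(x)=e^{-R(x)/k_0}. \tag{4}
$$

By (3) and (4), $\mu[0,x]$ agrees at interior support points with a locally absolutely continuous function $\Psi$. Let $\mathcal I\subset(0,A)$ be a compact interval that meets the support. Its smallest and largest support points give $\mu(\mathcal I)\le\int_{\mathcal I}|\Psi'|$. So $\mu$ has a density $\nu$ on $(0,A)$.

*The left end.* The support contains $0$, since otherwise $V(0)=\infty$. Let $\alpha=\mu\{0\}$. If $\alpha=0$, support points accumulate at $0$, and (4) contradicts $q(0)=0$. Hence $\alpha>0$. As $0$ maximizes $V$,

$$
k_0\ln(\alpha k_0)+R(0)\le0. \tag{5}
$$

*The right end.* Suppose that $\mu\{A\}=0$. Then $q$ is absolutely continuous on $[0,\infty)$, with $q'=k_0\nu+\mu*k'$. Jensen's inequality gives $\mu*|k'|\le C\sqrt q$. So $(\mu*|k'|)\ln q$ is integrable, and $R\in L^1(\mu)$. By (4), $k_0\nu\ln q=-R\nu$ is integrable too. Therefore

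$$
\alpha k_0\bigl(1-\ln(\alpha k_0)\bigr)=\int_0^\infty q'\ln q=-\int_{(0,A)}R\,d\mu+\int R\,d\mu=\alpha R(0).
$$

This makes the left side of (5) equal to $k_0>0$, a contradiction.

Finally, a uniform input gives $K(A)\ge\ln A-h_\tau$. When $A>2e^{h_\tau}$ this exceeds $\ln2$, which two atoms cannot achieve. ∎

## IV. Bounds on the Capacity of the DBMT Channel

We treat the two entropies in Lemma 1 in turn, and then optimize over the symbol interval.

### A. Characterizing $h(Z|S)$

For $M=1$, this entropy was computed in [1, Lemma 1]. We use it in the following form. Let $\Xi(\tau)=\int_0^\tau f\ln f$, so that $h_\tau=\ln F(\tau)-\Xi(\tau)/F(\tau)$. With $s=1/(2\tau)$, equation (1) and integration by parts give

$$
\Xi(\tau)=3\int_{\sqrt s}^\infty\frac{\operatorname{erfc}x}{x}\,dx-\tau f(\tau)-\frac{F(\tau)}2\ln(2\pi e\tau^3). \tag{6}
$$

The integral equals $2\sqrt{s/\pi}\sum_{j\ge0}\frac{(-s)^j}{j!(2j+1)^2}-\frac12(\gamma+\ln4s)$, where $\gamma$ is Euler's constant.

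For general $M$, define

$$
u(t)=1-F(\tau)+F(t),\qquad B(t)=\Bigl(\frac2t+7+21t\Bigr)f(t)+\frac{21}2F(t),
$$

$$
\Lambda=Mf(\tau)+M\int_0^\tau B(t)u(t)^{M-1}dt.
$$

The function $B$ is bounded, $B(0+)=0$, and differentiation gives $B'=-\sigma'f$.

**Lemma 2.** *For all $M$ and $\tau$, we have $p\,\mathbb EZ=\int_0^\tau\bigl(u(t)^M-u(0)^M\bigr)dt$ and*

$$
1-\ln(\Lambda/p)\le H\le h(Z)\le1+\ln\mathbb EZ.
$$

*Proof:* Let $\mathcal E_t$ be the event that none of the $M$ delays lies in $(t,\tau]$. Its unconditional probability is $u(t)^M$, and $\mathcal E_0=\{J=0\}$. On $\{J\ge1\}$ we have $Z=\int_0^\tau\mathbf 1_{\mathcal E_t}dt$, which gives the formula for $\mathbb EZ$. The upper bounds hold because conditioning reduces entropy, and because the exponential law has the largest entropy among nonnegative variables of a given mean.

For the lower bound we use Stam's inequality in the plane [8], [9]. If $g$ is a density on $\mathbb R^2$ with $\sqrt g$ smooth and compactly supported, then $e^{h(g)}\int g\,|\nabla\ln g|^2\ge4\pi e$.

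Given $S$, the density $k_S(z)$ of $Z$ is proportional, for $z\ge0$, to $\prod_{i=1}^Jf(\tau-z-D_i)$, where $D_i=N_J-N_i$. Its logarithmic derivative at $Z$ is $-\Sigma$, where $\Sigma=\sum_{i=1}^J\sigma(N_i)$. The planar density $g(x)=k_S(\pi|x|^2)$ has entropy $h(k_S)$ and Fisher information $4\pi\,\mathbb E[Z\Sigma^2|S]$. The inequalities of Stam and Jensen thus give

$$
H\ge1-\ln\mathbb E[Z\Sigma^2].
$$

Set $\Sigma=0$ when $J=0$. We have $\int_0^t\sigma f=f(t)$. Since $\sigma^2f=f''-\sigma'f$, we also have $\int_0^t\sigma^2f=f'(t)+B(t)$. By independence of the delays, the unconditional mean of $\Sigma^2\mathbf 1_{\mathcal E_t}$ is

$$
M(f'+B)u^{M-1}+M(M-1)f^2u^{M-2}=(Mfu^{M-1})'+MBu^{M-1}.
$$

Integrating over $t\in(0,\tau)$ gives $p\,\mathbb E[Z\Sigma^2]=\Lambda$. ∎

### B. Bounding the Output Entropy

Both lemmas below use the duality bound. If $Y$ has a density on $[0,A+\tau]$, nonnegativity of relative entropy gives

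$$
h(Y)\le\mathbb E\phi(Y)+\ln\int_0^{A+\tau}e^{-\phi(y)}dy. \tag{7}
$$

In the first lemma, $\phi$ penalizes outputs beyond $A$ and repays the penalty inside $[0,A]$.

**Lemma 3.** *Let $X\in[0,A]$ and $U\in[0,\tau]$ be independent, where $U$ has a density. Let $\psi$ be nondecreasing and zero on $(-\infty,0]$. Let $G$ be nonincreasing, with $G(t)\ge\mathbb E\psi(U-t)$ for $t\ge0$. Then $h(X+U)\le\ln(A+b)$, where*

$$
b=\int_0^A\bigl(e^{G(t)}-1\bigr)dt+e^{G(0)}\int_0^\tau e^{-\psi(t)}dt. \tag{8}
$$

*In particular, with $m=\mathbb EU$,*

$$
h(X+U)\le\ln\Bigl(A+\tfrac72\,m\ln(1+\tau/m)\Bigr). \tag{9}
$$

*Proof:* Let $Y=X+U$ and $\phi(y)=\psi(y-A)-G((A-y)^+)$. Then

$$
\mathbb E\psi(Y-A)\le\mathbb EG(A-X)\le\mathbb EG((A-Y)^+),
$$

where the second step holds because $(A-Y)^+\le A-X$. So $\mathbb E\phi(Y)\le0$, and the integral in (7) equals $A+b$.

For (9), take $\psi(t)=\ln(1+t^+/m)$ and $G(t)=\mathbb E\psi(U-t)$. Jensen's inequality gives $G(0)\le\ln2$, and convexity then gives $e^G-1\le G/\ln2$. Moreover,

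$$
\int_0^\infty G=\mathbb E\int_0^U\psi\le m\psi(\tau),\qquad\int_0^\tau e^{-\psi}=m\psi(\tau).
$$

Hence $b\le(2+1/\ln2)\,m\psi(\tau)\le\frac72m\psi(\tau)$. ∎

The second lemma uses the fact that very short delays are rare. Define

$$
\tau_0=\min(\tau,1/3),\qquad d=\tau_0-e^{h_{\tau_0}}.
$$

We have $d>0$, because the truncated Lévy law is not uniform.

**Lemma 4.** *If $X\in[0,A]$ is independent of $N$, then $h(X+N)\le\ln(A+\tau-d)$.*

*Proof:* Let $\lambda=F(\tau_0)e^{-h_{\tau_0}}$. Set $\phi=\ln(\lambda/f)$ on $(0,\tau_0)$, and $\phi=0$ elsewhere. Then $\int\phi f=0$. On $(0,\tau_0)$, the function $\phi$ decreases and so changes sign at a single point $y_0$.

Fix $x\ge0$. By log-concavity, $r(y)=f(y-x)/f(y)$ is nondecreasing on $(0,\tau_0)$. Therefore

$$
F(\tau)\,\mathbb E\phi(x+N)=\int_0^{\tau_0}\phi(y)f(y)\bigl(r(y)-r(y_0)\bigr)dy\le0.
$$

The integral in (7) equals $A+\tau-\tau_0+F(\tau_0)/\lambda=A+\tau-d$. ∎

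The sign argument is the standard one for monotone likelihood ratios. For $\tau\le1/3$, the resulting bound has the form of McKellips' bound for Gaussian noise [10].

### C. Bounds on the Capacity

Define

$$
w=W(\tau e^{-1-H}),\qquad A_0=\tau/w,\qquad\delta=\min(\mathbb EN_1,\mathbb EZ)/\tau.
$$

In view of Theorem 1, let $X_{A,\alpha,\beta}$ put masses $\alpha,\beta\ge0$ at $0$ and $A$, and spread the remaining mass uniformly between them. The density of $X_{A,\alpha,\beta}+N$ is explicit in $f$ and $F$.

**Theorem 2.** *(a) For every $M\ge1$ and $\tau>0$,*

$$
\frac{pw}\tau\le\mathsf C_M(\tau)\le\frac{pw}\tau\Bigl(1+\frac72\,\delta\ln\bigl(1+1/\delta\bigr)\Bigr). \tag{10}
$$

*The ratio of the two bounds tends to $1$ as $M+\tau+1/\tau\to\infty$.*

*(b) For $M=1$ and every $\tau>0$,*

$$
F(\tau)\sup_{A,\alpha,\beta}\frac{h(X_{A,\alpha,\beta}+N)-h_\tau}{A+\tau}\le\mathsf C_1(\tau)\le F(\tau)\max_{A\ge0}\frac{\ln(A+\tau-d)-h_\tau}{A+\tau}. \tag{11}
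$$

*Each of these bounds is strictly tighter than its counterpart in (2).*

*Proof:* The definition of $w$ gives $\ln A_0-H=1+w$. With $\omega(x)=x-1-\ln x\ge0$, it follows that

$$
\ln y-H=\frac w\tau(y+\tau)-\omega(y/A_0),\qquad y>0. \tag{12}
$$

For $b\ge0$ and real $\eta$, we obtain two implications:

$$
K(A)\le\ln(A+b)-H\quad\Longrightarrow\quad\frac{\tau K(A)}{A+\tau}\le w+\frac b{A_0}, \tag{13}
$$

$$
K(A_0)\ge\ln A_0-H+\eta\quad\Longrightarrow\quad\frac{\tau K(A_0)}{A_0+\tau}\ge w+\frac{\eta w}{1+w}. \tag{14}
$$

A uniform input satisfies $h(X+N_J|S)\ge\ln A$. So (14) with $\eta=0$ gives the lower bound in (10).

For the upper bound, $N_J-N_1$ is a function of $S$, and reflection preserves entropy. Hence

$$
h(X+N_J|S)\le\min\bigl\{h(X+N_1),\ h((A-X)+Z)\bigr\}.
$$

Apply (9) with $U=N_1$ or $U=Z$, and then (13).

Next we show that $\delta\to0$. Given $J$, the unordered delays are i.i.d. copies of $N$. There are three cases.

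- For every $M$, we have $\mathbb EN_1\le\mathbb EN\le\sqrt{2\tau/\pi}/F(\tau)$. So $\delta=O(\tau^{-1/2})$ as $\tau\to\infty$.
- For $t\le\tau<1/3$, we have $f(t)=\int_0^t\sigma f\ge\sigma(\tau)F(t)$. Thus $\mathbb EZ\le\int_0^\tau F(t)\,dt/F(\tau)\le1/\sigma(\tau)$ for every $M$. So $\delta=O(\tau)$ as $\tau\to0$.
- Let $\tau$ lie in a compact subset of $(0,\infty)$. Then $p$ is bounded away from $0$, and for each $\epsilon>0$ the function $u$ is bounded away from $1$ on $[0,\tau-\epsilon]$. By Lemma 2, $\mathbb EZ\to0$ uniformly as $M\to\infty$.

The bounds (11) follow from Lemmas 1 and 4. The upper bound improves on (2) because $d>0$. The lower bound in (2) is the EPI applied to $X_{A,0,0}+N$ at some $A>0$, and the EPI is strict for non-Gaussian summands. ∎

### D. Sharper Results for a Single Particle

We first consider the best lifetime, which is the setting of [1, Fig. 4].

**Theorem 3.** *The single-particle capacity, optimized over the lifetime, satisfies*

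$$
0.134<\mathsf C_1^*\le0.136.
$$

*Proof:* We use the following values, each accurate to $10^{-6}$. The last column comes from (6) and the alternating series below it.

| $\tau$ | $F(\tau)$ | $f(\tau)$ | $\Xi(\tau)$ |
|---|---|---|---|
| $1/3$ | $0.083265$ | $0.462541$ | $-0.085700$ |
| $3/5$ | $0.196706$ | $0.373054$ | $-0.182414$ |

*Upper bound.* Let $\kappa=0.136$, so that $e\kappa=0.36968\ldots$, and define

$$
\Gamma(\tau)=\int_0^\tau f\ln\frac f{e\kappa}=\Xi(\tau)-F(\tau)\ln(e\kappa).
$$

Write $F=F(\tau)$. Lemma 4 and the tangent inequality $F\ln y\le F\ln\frac F{e\kappa}+\kappa y$ give

$$
F\,K(A)-\kappa(A+\tau)\le\Gamma(\tau)-\kappa d.
$$

It remains to show that the right side is nonpositive for every $\tau$.

Since $f$ is unimodal, $\Gamma$ decreases, then increases on an interval containing $1/3$, and then decreases. The table gives $\Gamma(1/3)<-0.002$. Hence $\Gamma<0$ on $(0,1/3]$.

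For $\tau\ge1/3$, the table gives $d=0.1002\ldots$, so $\kappa d>0.0136$. Since $f(0.61)<0.369<e\kappa<f(0.6)$, the maximum of $\Gamma$ over this range is attained in $(0.6,0.61)$. Thus

$$
\Gamma(\tau)\le\Gamma(0.6)+0.01\,f(0.6)\ln\frac{f(0.6)}{e\kappa}<0.01334+0.00004<\kappa d.
$$

*Lower bound.* Take $\tau=3/5$ and $D=\tau-1/7=16/35$. Let $X$ be uniform on $\{0,D,2D\}$, so that the slot length is $53/35$. Only adjacent inputs can be confused, and each adjacent pair overlaps on an interval of length $1/7$. With $Q(x,y)=x\ln(1+y/x)+y\ln(1+x/y)$, we have

$$
I(X;\mathbf Y)=F(\tau)\ln3-\frac23\int_0^{1/7}Q\bigl(f(t),f(t+D)\bigr)dt.
$$

The function $Q$ is increasing, concave and homogeneous of degree one. Its integral over an interval is therefore at most $Q$ evaluated at upper bounds on the two masses:

| Interval | $\int f(t)\,dt\le$ | $\int f(t+D)\,dt\le$ | $Q\le$ |
|---|---|---|---|
| $(0,1/16)$ | $0.000064$ | $0.0300$ | $0.00046$ |
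| $(1/16,1/10)$ | $0.001503$ | $0.0154$ | $0.00508$ |
| $(1/10,1/7)$ | $0.006586$ | $0.0176$ | $0.01417$ |

The second column bounds differences of $F$. The third uses $f<0.47$ everywhere and $f<0.41$ on $[D+1/16,\infty)$. As $F(3/5)\ln3>0.2161$, the rate exceeds $\frac{35}{53}\bigl(0.2161-\frac23\cdot0.01971\bigr)>0.134$. ∎

For extreme lifetimes, we find the first correction to the lower bound in (10).

**Theorem 4.** *Write $\mathsf C_1(\tau)=\frac{F(\tau)}\tau\bigl[W(\tau e^{-1-h_\tau})+\Delta(\tau)\bigr]$. Then*

$$
\Delta(\tau)\sim2e\,\tau\ln\frac1\tau\quad(\tau\to0),\qquad\qquad\Delta(\tau)\sim\sqrt{\frac2{\pi\tau}}\,(\ln\tau)^{3/2}\quad(\tau\to\infty).
$$

*Proof:* *Short lifetimes.* Let $\theta=2\tau^2$. The ratio $f(\tau-\theta z)/f(\tau)$ tends to $e^{-z}$, and by log-concavity it is at most $e^{-(1-3\tau)z}$. So the density $g$ of $Z/\theta$ tends to $e^{-z}$, and is at most $2e^{-z/2}$ for small $\tau$. Dominated convergence gives $e^{h_\tau}\sim e\theta$. It follows that $w\sim\ln(1/\tau)$ and $a:=A_0/\theta\to\infty$. The claim is equivalent to $\Delta\sim e/a$.

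Lemma 4 and (13) give $\Delta\le e^{h_\tau}/A_0\sim e/a$.

For the lower bound we borrow the optimal input for exponential noise with a deadline [11]. Give $(A_0-X)/\theta$ weight $1$ at $0$, weight $e-1$ at $a$, and unit density in between, all divided by $a+e$. Its sum with $Z/\theta$ has density $r/(a+e)$, where

$$
r(y)=1+g(y)-\int_y^\infty g\qquad(0\le y<a),
$$

$$
r(a+t)=g(a+t)+\int_t^{a+t}g+(e-1)g(t)\qquad(t\ge0).
$$

Thus $r(y)\to1$ and $r(a+t)\to e^{1-t}$. On the respective ranges, $|r(y)-1|=O(e^{-y/2})$ and $r(a+t)=O(e^{-t/2})$, uniformly in small $\tau$. By dominated convergence, $\int r\ln r\to\int_0^\infty(1-t)e^{1-t}dt=0$. Therefore

$$
h(X+N)=\ln\theta+\ln(a+e)+o(1/a)=\ln A_0+\frac{e+o(1)}a,
$$

and (14) gives the matching bound.

*Long lifetimes, upper bound.* Let $L=\ln\tau$. Since $h_\tau$ has a finite limit, $w\sim L$ and $A_0\sim\tau/L$. The claim is equivalent to $\Delta\sim L\sqrt{2/(\pi A_0)}$. Fix $\epsilon>0$ and set $A_1=(1+\epsilon)A_0$.

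For $A>A_1$, we combine (9), (12) and $\mathbb EN=O(\sqrt\tau)$ to get

$$
K(A)-\frac w\tau(A+\tau)\le O(L\sqrt\tau/A_0)-\omega(1+\epsilon).
$$

This is negative for large $\tau$, so these values of $A$ do not contribute to $\Delta$.

For $A\le A_1$, apply Lemma 3 with $U=N$ and, for $t\ge0$,

$$
\psi(t)=\tfrac12\ln(1+t)+\ln(1+t/A_1),\qquad G(t)=\mathbb E\bigl[\psi(N)\mathbf 1\{N>t\}\bigr].
$$

Then $G(0)=O(1)$ and $\int_0^\infty e^{-\psi}\le\pi\sqrt{A_1}$. For $1\le t\le A_1$ and $x\ge1$, we have $\psi(tx)\le\frac12\ln t+\frac32\ln(1+x)$. Together with $f(y)\le(2\pi y^3)^{-1/2}$, this gives

$$
G(t)\le\frac{\ln t+O(1)}{F(\tau)\sqrt{2\pi t}}.
$$

Now $e^G-1=G+O(G^2)$ and $\int_0^{A_1}G^2=O(L^3)$. So (8) gives $b\le(1+o(1))L\sqrt{2A_1/\pi}$. Apply (13) and let $\epsilon\to0$.

*Long lifetimes, lower bound.* Let $X$ be uniform on $[0,A_0]$, and let $r(y)=\Pr\{y-A_0\le N\le y\}\le1$. Then

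$$
h(X+N)=\ln A_0+\frac1{A_0}\int r\ln\frac1r.
$$

The integrand is nonnegative. Put $t_0=A_0/L$. For $y\ge A_0+t_0$ we have $r(y)=O(t_0^{-1/2})$, so $\ln(1/r(y))\ge(\frac12-o(1))L$. Also,

$$
\int_{A_0+t_0}^\infty r=\int_{t_0}^{t_0+A_0}\Pr\{N>t\}\,dt\sim2\sqrt{2A_0/\pi}.
$$

The last step holds because $t_0\to\infty$ and $A_0=o(\tau)$, so that $\Pr\{N>t\}\sim\sqrt{2/(\pi t)}$ uniformly on the range of integration. Hence (14) applies with $\eta=(1-o(1))L\sqrt{2/(\pi A_0)}$. ∎

**Remark 1.** Neither bound in (2) gives these terms. In both limits, the upper bound is attained at $A=0$ and replaces $\Delta$ by $1+\ln w$, which diverges. For the lower bound, write $\sqrt{A^2+e^{2h_\tau}}=A+b$, where $b\le\min\{e^{h_\tau},e^{2h_\tau}/(2A)\}$. By (12), only $A\ge A_0/2$ matters. By (13), that bound replaces $\Delta$ by at most $e^{2h_\tau}/A_0^2=o(\Delta)$.

### E. Sharper Results for Many Particles

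**Theorem 5.** *Let $M\to\infty$.*

*(a) Fix $0<a<1$ and $T>0$. Uniformly for $1/(2a\ln M)\le\tau\le T$,*

$$
\tau\,\mathsf C_M(\tau)=W\!\left(\frac{M\tau f(\tau)}{e^2}\right)+O\!\left(\frac{(\ln M)^3}{Mf(\tau)}\right).
$$

*(b) Let $v$ be the unique positive solution of*

$$
\sqrt{2\pi}\,e^{7/2}\,\frac{v\,e^{2v}}{\sqrt{2v+3}}=M. \tag{15}
$$

*For every $\epsilon>0$,*

$$
\mathsf C_M^*=v(2v+3)+O(M^{-1/2+\epsilon}). \tag{16}
$$

*In particular, $\mathsf C_M^*=\frac12(\ln M)^2-\frac12\ln M\ln\ln M+O(\ln M)$.*

*In both parts, a uniform input and a receiver that sees only the last arrival achieve the stated rate.*

*Proof:* (a) Write $\ell=\ln M$, $n=Mf(\tau)$, $\xi=\ell^3/n$ and $\zeta=6\ell/n$. In the given range, $n\le M$ and $M^{1-a}=O(n)$. So $\xi\to0$, and $\zeta<\tau/2$ for large $M$.

On $[\tau-\zeta,\tau]$ we have $|\sigma|=O(\ell^2)$, and hence $f(t)=f(\tau)(1+O(\xi))$. On this interval, therefore,

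$$
u(t)^{M-1}\le e^{-(1-O(\xi))\,n(\tau-t)},\qquad B(t)=O(\ell f(\tau)),
$$

where the second estimate uses that $F/f$ is bounded on $(0,T]$. For $t\le\tau-\zeta$, monotonicity gives $u(t)^{M-1}\le M^{-5}$. Consequently,

$$
1-p\le M^{-5},\qquad\mathbb EZ\le\frac{1+O(\xi)}n,\qquad\Lambda=n+O(\ell).
$$

By Lemma 2, both $H$ and $h(Z)$ equal $1-\ln n+O(\xi)$. Since $x\mapsto W(e^x)$ is $1$-Lipschitz, $w=W(\tau n/e^2)+O(\xi)$. Also, $w=O(\ell)$ and $\delta=O(\ell/n)$, so $w\delta\ln(1+1/\delta)=O(\xi)$. The estimate now follows from (10).

With a uniform input, the last arrival carries at least $p(\ln A-h(Z))$ nats per slot. The choice $A=\tau/W(\tau n/e^2)$ gives the same rate within the stated error.

(b) We first exclude lifetimes outside the range of part (a). Let $\rho=\tau e^{-H}$ and $x=1+A/\tau$. Then $K(A)\le\ln(x\rho)\le x\ln(1+\rho)$, so

$$
\mathsf C_M(\tau)\le\frac p\tau\ln(1+\rho)\le\frac1\tau\ln(1+p\rho)\le\frac1\tau\ln\Bigl(1+\frac{\tau\Lambda}e\Bigr), \tag{17}
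$$

where the second step is concavity and the third is Lemma 2.

For $\tau>1/3$ we have $\tau\Lambda=O(M\tau^2)$. Thus $\mathsf C_M(\tau)=O(\ell)$, uniformly in such $\tau$.

For $t\le\tau\le1/3$ we have $F(t)\le tf(t)$, and hence $B(t)\le8f(t)/t$. By (1), $\Lambda\le9Mf(\tau)$. With $s=1/(2\tau)$, we have $\tau f(\tau)=\sqrt{s/\pi}\,e^{-s}$, and (17) yields

$$
\mathsf C_M(\tau)\le2s\ln\bigl(1+2M\sqrt s\,e^{-s}\bigr).
$$

The right side is at most $2s(\ell-s)^++O(\ell\ln\ell)$ for $s\le2\ell$, and is $O(1)$ for $s>2\ell$. Fix $a\in(\frac12,1)$. All lifetimes outside $[1/(2a\ell),1/3]$ then have capacity at most $(2a(1-a)+o(1))\ell^2$, where $2a(1-a)<\frac12$.

Inside that interval, part (a) gives

$$
\mathsf C_M(\tau)=2s\,y(s)+O(M^{a-1}\ell^4),\qquad y(s)=W\bigl(M\sqrt{s/\pi}\,e^{-s-2}\bigr).
$$

The function $2s\,y(s)$ tends to zero at both ends of $(0,\infty)$, so $y'=-y/s$ at its maximum. Differentiating the definition of $y$ gives $(1+1/y)y'=1/(2s)-1$. Together these force $s=y+3/2$.

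Substituting this into the definition of $y$ shows that $y$ solves (15), whose left side is strictly increasing. So the maximum is $v(2v+3)$, attained at $\tau=1/(2v+3)$.

By (15), $v=\frac12\ell-\frac14\ln\ell+O(1)$. For large $M$, the maximizer therefore lies in $[1/(2a\ell),1/3]$, and its value $(\frac12+o(1))\ell^2$ exceeds the bound for the excluded lifetimes. Taking $a<\frac12+\epsilon$ proves (16). ∎

**Remark 2.** A receiver that sees only the average arrival time, as in [2], achieves at most $(\frac12+o(1))\mathsf C_M^*$. To see this, reveal $J$ to it. By the EPI and Jensen's inequality, its noise entropy given $J$ is at least $h_\tau-\frac12\ln(MF(\tau)/p)$. The argument for (17) then bounds its rate by

$$
\frac1\tau\ln\Bigl(1+\tau e^{-h_\tau}\sqrt{MF(\tau)}\Bigr).
$$

This is $O(\ell)$ for $\tau>1/3$. For $\tau\le1/3$ we have $\tau e^{-h_\tau}=O(s)$ and $F(\tau)\le e^{-s}$, so it is at most $(\frac14+o(1))\ell^2$.

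## V. Numerical Results

The figures in this section are illustrations and are not used in the proofs.

For one particle, with both $A$ and $\tau$ optimized, the bounds in nats per second compare as follows.

| | Lower bound | Upper bound | Ratio |
|---|---|---|---|
| [1], [2] | $\approx0.109/c$ | $\approx0.146/c$ | $\approx1.34$ |
| Theorem 3 | $0.134/c$ | $0.136/c$ | $<1.015$ |

Thus three equally likely release times and a lifetime of $0.6c$ come within 1.5% of the best single-particle scheme. For the example of glucose in water at a distance of $10\,\mu$m in [1], $c=1/12$ s, and the capacity lies between 2.31 and 2.36 bits per second.

For $M=10^6$ and $c=1$, equation (15) gives $v\approx4.563$. The main term of (16) is then about $55.3$ nats per second, at a lifetime close to $1/12$. At $\tau=1/12$, about 530 particles arrive in each slot, $\tau/\mathbb EZ\approx3421$, and $\tau\Lambda\approx3428$. Lemma 2 and (10) then give lower and upper bounds of about $55.3$ and $55.8$ nats per second.

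## VI. Conclusions

For the slotted DBMT channel, we tightened both single-particle capacity bounds at every lifetime and located the lifetime-optimized capacity within 1.5%. We also described the optimal single-particle input and found the second-order terms for extreme lifetimes. For many particles released together, the lifetime-optimized capacity grows as $(\ln M)^2/(2c)$, and the last arrival achieves it up to a vanishing error.

We have not obtained a closed form for the capacity at fixed $M$ and $\tau$, and (10) is loose when $M$ is small and $\tau/c$ is moderate. The proofs of Theorems 1 and 5 rely on the abrupt lifetime in A3 and do not cover gradual degradation of the particles.
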